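# The Maximal Number of Singular Values Relative to Two Revolution Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many singular values can a real $m\times n$ matrix have relative to a pair of revolution cones? We assume that $m,n\ge 2$ and that both half-apertures lie strictly between $0$ and $\pi/2$. The answer is $8n-7$ if $m=n$, and $8\min\{m,n\}-5$ otherwise. The upper bound holds for every matrix, generic or not. It covers Lorentz singular values, for which the best earlier bound known to us is exponential in $m+n$. The maximum does not depend on the apertures, although wide cones can hold many classical singular vectors in their interiors. The reason is that all but two of the interior singular values are offset by boundary critical values that violate a sign condition. We also find the maximum when one cone is a linear subspace, and in that case the aperture does matter.

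**Keywords:** Cone-constrained singular value, Lorentz cone, revolution cone, complementarity problem, indefinite inner product, discriminant.

**2020 Mathematics Subject Classification:** 15A18, 15A63, 90C26, 90C33.

## 1. Introduction

A matrix in the space $\mathbb M_{m,n}$ of real $m\times n$ matrices has at most $\min\{m,n\}$ singular values in the classical sense. Conic constraints on the singular vectors change this count considerably. Let $\mathbb S_n$ be the unit sphere of $\mathbb R^n$, and let $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$ be nonzero closed convex cones with duals $P^*$ and $Q^*$. Following Seeger and Sossa [9], we call $(u,v,\sigma)\in\mathbb S_m\times\mathbb S_n\times\mathbb R$ a *singular triplet* of $A$ relative to $(P,Q)$ if

$$P\ni u\perp (Av-\sigma u)\in P^*,\qquad Q\ni v\perp (A^\top u-\sigma v)\in Q^*. \tag{1}$$

Then $(u,v)$ is a *singular pair* and $\sigma=\langle u,Av\rangle$ is a *singular value*. System (1) is the Karush–Kuhn–Tucker system for minimizing $\langle u,Av\rangle$ over unit vectors of $P$ and $Q$. We write $\Sigma(A,P,Q)$ for the set of singular values and study

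$$\mathfrak s(P,Q)=\sup_{A\in\mathbb M_{m,n}}\operatorname{card}[\Sigma(A,P,Q)].$$

This quantity can be infinite [9, Proposition 2.11]. For two nonnegative orthants it equals $(2^m-1)(2^n-1)$, cf. [9, Theorem 3.5]. See [10, 11] for further theory and [1] for complexity and algorithms.

### 1.1. The case of revolution cones

A *proper revolution cone* in $\mathbb R^m$, $m\ge2$, is a set

$$\{u\in\mathbb R^m:\|u\|\le\langle a,u\rangle\}\quad\text{with }\|a\|>1 .$$

Its half-aperture $\theta\in\,]0,\pi/2[$ is given by $\cos\theta=1/\|a\|$. The Lorentz cone $\mathbb L_m$ has $\theta=\pi/4$. Singular values relative to $(\mathbb L_m,\mathbb L_n)$ are called *Lorentz singular values* in [9, Example 2.10], where they are linked to the Lorentz-positive maps studied by Hildebrand [5].

Little seems to be known about their number. Finiteness is proved in [9, Proposition 2.12] for a revolution cone paired with a linear subspace. For the related eigenvalue problem, Seeger [8, Proposition 3] shows that a symmetric matrix of order $n$ has at most $3n-2$ Lorentz eigenvalues. Nishijima [7, Corollary 4.1] recently proved that $\mathfrak s(P,Q)$ is finite when $P$ and $Q$ are definable in a common o-minimal structure. His explicit estimate [7, Corollary 4.4], applied to $\mathbb L_m\times\mathbb L_n$ and combined with [9, Proposition 2.5], gives $\mathfrak s(\mathbb L_m,\mathbb L_n)\le 15\cdot 29^{m+n-1}$.

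Our main result, Theorem 5.1, states that for any two proper revolution cones, $\mathfrak s(P,Q)$ is equal to

$$\Gamma(m,n)=\begin{cases}8n-7&\text{if } m=n,\\ 8\min\{m,n\}-5&\text{if } m\ne n.\end{cases} \tag{2}$$

For instance, $\Gamma(2,2)=9$, in agreement with the fact that $\mathbb L_2$ is a rotated orthant. A $3\times3$ matrix can have 17 Lorentz singular values and no more. The absence of the apertures from (2) is unexpected in view of the next example.

**Example 1.1.** Let $A=\operatorname{Diag}(1,\dots,n)$, and let $P=Q$ have axis $(1,\dots,1)$ and half-aperture $\theta$ with $\cos\theta<n^{-1/2}$. All $n$ classical singular values are then attained in $\operatorname{int}P\times\operatorname{int}Q$. For Lorentz cones, at most one singular value is attained there [9, Proposition 2.6]. Counting interior and boundary singular values separately therefore suggests the maximum $9n-8$ for wide cones, instead of $8n-7$. □

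Section 2 proves that a bilinear form has only linearly many critical values on a product of two ellipsoids. This is a two-sphere counterpart of the count by Forsythe and Golub [2] for a quadratic function on one sphere. The matrices used there are those behind the Lorentz singular value decomposition, cf. [12]. Section 3 applies the result to boundary singular values. Section 4 shows that interior singular values are gained at the expense of boundary ones, using secular functions in the spirit of [2]. The exact formulas are derived in Section 5.

## 2. Critical values of a bilinear form on two ellipsoids

Let $m,n\ge2$. Let $J$ be an invertible symmetric matrix of order $m$ with exactly one positive eigenvalue, and let $a\in\mathbb R^m$ be such that $J$ is negative definite on $a^\perp$. Let $(K,b)$ be a pair of the same kind in dimension $n$. We write $[x,y]$ for $\langle x,Jy\rangle$ on $\mathbb R^m$ and for $\langle x,Ky\rangle$ on $\mathbb R^n$. A vector $x$ is *isotropic* if $x\ne0$ and $[x,x]=0$. The sets

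$$\mathcal E=\{u:[u,u]=0,\ \langle a,u\rangle=1\},\qquad \mathcal F=\{v:[v,v]=0,\ \langle b,v\rangle=1\}$$

are ellipsoids of dimensions $m-2$ and $n-2$. We use two standard facts of indefinite linear algebra, cf. [4].

**(F1)** If $x,y$ are nonzero with $[x,x]\ge0$ and $[y,y]\ge0$, then $[x,y]\ne0$, unless $x,y$ are parallel and isotropic.

**(F2)** If a real matrix is self-adjoint for $[\cdot,\cdot]$, then the generalized eigenspaces of its real eigenvalues are nondegenerate and mutually orthogonal for $[\cdot,\cdot]$. Its nonreal eigenvalues are algebraically simple.

A nondegenerate subspace is indefinite if and only if it contains an isotropic vector. This is the case whenever it has dimension at least two and contains a nonzero $x$ with $[x,x]\ge0$.

Fix $A\in\mathbb M_{m,n}$ and set $A_\tau=A-\tau ab^\top$. By the Lagrange multiplier rule, $(u,v)\in\mathcal E\times\mathcal F$ is a critical point of $\langle u,Av\rangle$ with value $\tau$ if and only if

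$$A_\tau v=-\lambda Ju,\qquad A_\tau^\top u=-\mu Kv \tag{3}$$

for some $\lambda,\mu\in\mathbb R$. Any isotropic vectors satisfying (3) can be rescaled to such a point. The Hessian at $(u,v)$ is the quadratic form

$$2\langle x,Ay\rangle+\lambda[x,x]+\mu[y,y]\quad\text{on }\{a,Ju\}^\perp\times\{b,Kv\}^\perp . \tag{4}$$

The critical point is *nondegenerate* if (4) has trivial kernel. We introduce

$$X_\tau=J^{-1}A_\tau,\quad Y_\tau=K^{-1}A_\tau^\top,\quad M_\tau=X_\tau Y_\tau,\quad N_\tau=Y_\tau X_\tau .$$

Since $[X_\tau v,u]=[v,Y_\tau u]$, the matrices $M_\tau$ and $N_\tau$ are self-adjoint for $[\cdot,\cdot]$. They have the same nonzero eigenvalues, with the same multiplicities.

**Lemma 2.1.** *A real number $\tau$ is a critical value on $\mathcal E\times\mathcal F$ if and only if $M_\tau$ and $N_\tau$ have a real eigenvalue $z$ for which both generalized eigenspaces are indefinite. If $z\neq0$, it suffices to check this for $M_\tau$.*

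*Proof.* If (3) holds, then $u$ and $v$ are isotropic eigenvectors for $z=\lambda\mu$.

Conversely, suppose that the generalized eigenspace of $M_\tau$ for $z$ is indefinite. It contains an isotropic eigenvector $u$. This is clear if $M_\tau-zI$ vanishes on it, and otherwise any nonzero $u\in\operatorname{Ker}(M_\tau-zI)\cap\operatorname{Im}(M_\tau-zI)$ will do. We have $[Y_\tau u,Y_\tau u]=z[u,u]=0$. If $Y_\tau u\ne0$, which is automatic for $z\neq0$, then $(u,Y_\tau u)$ is an isotropic solution of (3). If $Y_\tau u=0$, take an isotropic eigenvector $v$ of $N_\tau$ for $z=0$. Then $(X_\tau v,v)$ is an isotropic solution if $X_\tau v\ne0$, and $(u,v)$ is one if $X_\tau v=0$. □

**Theorem 2.2.** *For every $A\in\mathbb M_{m,n}$, there is a nonzero real polynomial $\Delta$ of degree at most $4(\min\{m,n\}-1)$ with the following properties:*

(a) *Every critical value of $\langle u,Av\rangle$ on $\mathcal E\times\mathcal F$ is a root of $\Delta$.*

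(b) *A critical value that is a simple root of $\Delta$ comes from exactly one critical point, and this point is nondegenerate.*

*Proof.* By symmetry, assume $m\le n$. The polynomial

$$\chi(z,\tau)=\det(zI-M_\tau)=\det\begin{bmatrix}zI&X_\tau\\ Y_\tau&I\end{bmatrix}$$

is monic of degree $m$ in $z$. It has degree at most two in $\tau$, because $\tau$ enters the block matrix through a term of rank two. Let $\chi_0$ be the product of the distinct irreducible factors of $\chi$, taken monic in $z$. Let $\Delta(\tau)$ be the discriminant of $\chi_0$ with respect to $z$. It is not identically zero. Being a polynomial of degree at most $2m-2$ in the coefficients of $\chi_0$, it has degree at most $4(m-1)$ in $\tau$.

(a) Let (3) hold at $\tau_0$ and put $z_0=\lambda\mu$. We claim that $z_0$ is a multiple root of $\chi_0(\cdot,\tau_0)$. If not, then for real $\tau$ near $\tau_0$ the matrix $M_\tau$ has a single eigenvalue $z(\tau)$ near $z_0$, and $z(\cdot)$ is real analytic. Its generalized eigenspace varies continuously, so it remains indefinite. If $z(\cdot)$ vanishes identically, the same reasoning applies to $N_\tau$. Whether or not it does, Lemma 2.1 produces an interval of critical values. This contradicts Sard's theorem.

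(b) Suppose also that $\Delta'(\tau_0)\ne0$. The discriminant has nonzero gradient at a polynomial with a multiple root only if that root is double and all the others are simple. Its differential there is proportional to evaluation at the double root, cf. [3, Chapter 12]. Hence $z_0$ is a double root of $\chi_0(\cdot,\tau_0)$ and $\partial_\tau\chi_0(z_0,\tau_0)\ne0$.

On one side of $\tau_0$, this root splits into a nonreal pair. By (F2), the corresponding irreducible factor is not repeated in $\chi$. Thus $z_0$ has algebraic multiplicity two for $M_{\tau_0}$, and

$$\partial_\tau\chi(z_0,\tau_0)\neq0. \tag{5}$$

By (5), the adjugate of $z_0I-M_{\tau_0}$ is nonzero, so the eigenspace is $\mathbb Ru$. Moreover, $\mu\ne0$. Otherwise $z_0=0$ and all maximal minors of $A_{\tau_0}$ would vanish. As $\chi(0,\tau)$ is a quadratic form in the maximal minors of $A_\tau$, this would contradict (5).

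Let $(u',v')$ be any critical point with value $\tau_0$. By (F1) and (F2), $u'$ is an eigenvector for $z_0$, so $u'=u$. Both $v$ and $v'$ are parallel to $Y_{\tau_0}u\ne0$, so $v'=v$.

Finally, let $(x,y)$ be in the kernel of (4). The vector $A_{\tau_0}y+\lambda Jx$ lies in the span of $a$ and $Ju$, and it is orthogonal to $u$ by (3). This and the symmetric statement give

$$X_{\tau_0}y+\lambda x\in\mathbb Ru,\qquad Y_{\tau_0}x+\mu y\in\mathbb Rv .$$

Hence $(M_{\tau_0}-z_0I)x\in\mathbb Ru$. So $x$ belongs to the generalized eigenspace of $z_0$, which is a nondegenerate plane. In this plane, $[x,u]=0$ forces $x\in\mathbb Ru$, and then $\langle a,x\rangle=0$ gives $x=0$. Since $\mu\ne0$, we also get $y\in\mathbb Rv\cap b^\perp=\{0\}$. □

**Corollary 2.3.** *For $p,q\ge1$, a function $\langle x,By\rangle+\langle c,x\rangle+\langle c',y\rangle$ has at most $4\min\{p,q\}$ critical values on $\mathbb S_p\times\mathbb S_q$. This bound is attained.*

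*Proof.* Apply Theorem 2.2 with $u=(x,1)$, $v=(y,1)$, $J=\operatorname{Diag}(-I_p,1)$ and $K=\operatorname{Diag}(-I_q,1)$. If $B$ has $\min\{p,q\}$ distinct positive singular values, then $\langle x,By\rangle$ has $4\min\{p,q\}$ nondegenerate critical points. Small generic vectors $c,c'$ separate their values. □

## 3. Boundary singular values and regular pairs

From now on, unless stated otherwise,

$$P=\{u\in\mathbb R^m:\|u\|\le\langle a,u\rangle\},\qquad Q=\{v\in\mathbb R^n:\|v\|\le\langle b,v\rangle\}$$

are proper revolution cones and $d=\min\{m,n\}\ge2$. We use Section 2 with $J=aa^\top-I$ and $K=bb^\top-I$. Then $\mathcal E=\partial P\cap\mathbb S_m$ and $\mathcal F=\partial Q\cap\mathbb S_n$, and $[\cdot,\cdot]$ is nonnegative on $P\times P$ and on $Q\times Q$.

For $u\in\mathcal E$, the ray $P^*\cap u^\perp$ is generated by $Ju=a-u$. So, for unit vectors $u\in P$ and $v\in Q$, system (1) reads

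$$Av=\sigma u+sJu,\qquad A^\top u=\sigma v+tKv,\qquad s,t\ge0, \tag{6}$$

with $s=0$ if $u\in\operatorname{int}P$, and $t=0$ if $v\in\operatorname{int}Q$. A singular triplet is called *classical* if $s=t=0$. On $\mathcal E\times\mathcal F$, system (6) is (3) with $\tau=\sigma$ and the sign condition

$$\max\{\lambda,\mu\}\le\tau , \tag{7}$$

because $\lambda=\sigma-s$ and $\mu=\sigma-t$.

### 3.1. Three polynomials

We cover $\Sigma(A,P,Q)$ by four sets:

- $\Sigma_0$ consists of the values of singular triplets with $u\in\mathcal E$ and $v\in\mathcal F$.
- $\Sigma_1$ consists of the values of singular triplets with $v\in\mathcal F$ and $s=0$.
- $\Sigma_2$ consists of the values of singular triplets with $u\in\mathcal E$ and $t=0$.
- $\Sigma_3$ consists of the remaining singular values, which we call *interior*.

The first three sets may overlap. A triplet as in the definition of $\Sigma_1$ satisfies

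$$(A^\top A-\rho I)v=\nu Kv,\qquad v\in\mathcal F, \tag{8}$$

with $\rho=\sigma^2$ and $\nu=\sigma t$.

**Lemma 3.1.** *In* (8)*, the number $\nu$ is determined by $\rho$.*

*Proof.* Two solutions $(v,\nu)$ and $(v',\nu')$ with the same $\rho$ satisfy $(\nu-\nu')[v,v']=0$. By (F1), either $[v,v']\ne0$ or $v=v'$. In both cases $\nu=\nu'$. □

Let $\Delta_0$ be the polynomial of Theorem 2.2 for $\mathcal E\times\mathcal F$. The elements of $\Sigma_0$ are among its roots.

The elements of $\Sigma_1$ are critical values of $\langle u,Av\rangle$ on $\mathbb S_m\times\mathcal F$. Theorem 2.2 applies to this problem too: append a zero row to $A$, replace $u$ by $(u,1)$, and replace $(J,a)$ by $(\operatorname{Diag}(-I_m,1),e_{m+1})$. Changing the sign of $\tau$ then only changes the sign of the last row of $A_\tau$, so $\chi$, $\chi_0$ and $\Delta$ are even in $\tau$. We write the resulting polynomial as $\Delta_1(\tau^2)$. The polynomial $\Delta_2$ is defined symmetrically.

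A real root of $\Delta_0$ is *idle* if it does not belong to $\Sigma_0$. For $i=1,2$, a real root of $\Delta_i$ is *idle* if it is not the square of an element of $\Sigma_i$. Let $\ell_i$ be the number of distinct idle roots of $\Delta_i$.

**Proposition 3.2.** *We have $\deg\Delta_0+\deg\Delta_1+\deg\Delta_2\le\Gamma(m,n)-1$ and*

$$\operatorname{card}[\Sigma_i]+\ell_i\le\deg\Delta_i\qquad(i=0,1,2). \tag{9}$$

*Proof.* The three degrees are at most $4(d-1)$, $2\min\{m,n-1\}$ and $2\min\{m-1,n\}$. These numbers add up to $\Gamma(m,n)-1$.

Inequality (9) is clear for $i=0$. For $i=1$, it suffices to check that $\sigma^2$ is a multiple root whenever $\sigma\ne0$ and $\pm\sigma\in\Sigma_1$. Let $(u,v,\sigma)$ and $(u',v',-\sigma)$ be corresponding triplets. Then $(u,v)$ and $(-u',v')$ are critical points on $\mathbb S_m\times\mathcal F$ with value $\sigma$. They are distinct because $P$ is pointed, so Theorem 2.2(b) applies. The case $i=2$ is symmetric. □

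### 3.2. A parity principle

The feasible set $(P\cap\mathbb S_m)\times(Q\cap\mathbb S_n)$ is a product of two spherical caps. It has four strata, according to whether each of $u,v$ is an interior or a boundary vector. A singular pair is *regular* if it is a nondegenerate critical point on its stratum and the multiplier ($s$ or $t$) of each boundary vector is positive. By the implicit function theorem, regular pairs persist under small perturbations of $(A,a,b)$.

**Lemma 3.3.** *If $A$ has at least $r$ regular singular pairs, then there are matrices $A'$ arbitrarily close to $A$ for which $\operatorname{card}[\Sigma(A',P,Q)]$ is odd and at least $r$.*

*Proof.* At each $(u,v)$, the gradient of $\langle u,A'v\rangle$ on $\mathbb S_m\times\mathbb S_n$ is a surjective linear function of $A'$. By parametric transversality, for almost every $A'$ all critical points on all four strata are nondegenerate, and the multipliers of their boundary vectors are nonzero.

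By compactness, these points are finite in number and vary smoothly with $A'$. The gradient of a critical value with respect to $A'$ is $uv^\top$. Distinct feasible pairs give distinct matrices $uv^\top$, because $P$ is pointed. A further small perturbation therefore makes all the values distinct.

For such a function on a compact manifold with corners, the Morse relations [6] state that the sum of $(-1)^{\text{index}}$ over the Karush–Kuhn–Tucker points equals the Euler characteristic. Here the index is the number of negative eigenvalues of the Hessian along the stratum, and the Euler characteristic is $1$. So the number of singular values of $A'$ is odd. It is at least $r$ when $A'$ is close to $A$. □

## 4. Interior singular values produce idle roots

Let $\alpha_1\ge\dots\ge\alpha_d\ge0$ be the classical singular values of $A$.

**Lemma 4.1.** *If $\sigma\in\Sigma_3$, then $\sigma^2$ is a simple eigenvalue of both $A^\top A$ and $AA^\top$. In particular, $|\sigma|=\alpha_k$ for a unique $k$. Distinct elements of $\Sigma_3$ have distinct indices $k$.*

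*Proof.* A triplet $(u,v,\sigma)$ with $\sigma\in\Sigma_3$ is classical, with $u$ and $v$ interior. Suppose that $\sigma^2$ is a multiple eigenvalue of $A^\top A$. Move $v$ towards $-v$ along the unit sphere of the eigenspace, keeping $u=Av/\sigma$ if $\sigma\ne0$ and keeping $u$ fixed if $\sigma=0$. When one of the two vectors first reaches the boundary, we get $\sigma\in\Sigma_1\cup\Sigma_2$, a contradiction. The argument for $AA^\top$ is the same. The last assertion follows from simplicity and pointedness. □

Distinct interior singular values thus have orthogonal left vectors and orthogonal right vectors. If one of the half-apertures is at most $\pi/4$, it follows that $\operatorname{card}[\Sigma_3]\le1$. Proposition 3.2 then already gives $\mathfrak s(P,Q)\le\Gamma(m,n)$. The rest of this section is needed when both cones are wider.

### 4.1. Inner solutions

An *inner solution at level $\tau$* is a triplet $(u,v,\omega)\in\operatorname{int}P\times\operatorname{int}Q\times(\mathbb R\setminus\{0\})$ such that

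$$A_\tau v=-\omega Ju,\qquad A_\tau^\top u=-\omega Kv. \tag{10}$$

It is *simple* if $\omega^2$ is a simple eigenvalue of $M_\tau$, or equivalently of $N_\tau$. Its *type* is then $(\operatorname{sign}\omega,j)$, where $j$ is the number of eigenvalues larger than $\omega^2$, counted with multiplicity.

Two simple inner solutions at the same level have the same type. Indeed, by (F1) and (F2) their vectors $u$ are positively proportional, and (10) then gives the same $\omega$.

Let $\Pi$ be the orthogonal projector onto $a^\perp$, and put

$$W(z)=A^\top\Pi A+zK .$$

The symbol $n_+$ denotes the number of positive eigenvalues of a symmetric matrix or quadratic form.

**Lemma 4.2.** *Let $(u,v,\omega)$ be an inner solution at level $\tau$. Then all eigenvalues of $M_\tau$ and $N_\tau$ are real and nonnegative. The solution is simple if and only if $W(\omega^2)$ is invertible, in which case $j=n_+(W(\omega^2))-1$.*

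*Proof.* Put $z=\omega^2$. The $[\cdot,\cdot]$-orthogonal complement of $v$ is negative definite and invariant under $N_\tau$. So it has a $[\cdot,\cdot]$-orthogonal basis of eigenvectors $y_i$ with $[y_i,y_i]=-1$ and real eigenvalues $z_i$. Since $[X_\tau y_i,u]=-\omega[y_i,v]=0$, we get $-z_i=[X_\tau y_i,X_\tau y_i]\le0$.

In the basis $v,y_1,\dots,y_{n-1}$, the quadratic form of

$$G=K(zI-N_\tau)=zK-A_\tau^\top J^{-1}A_\tau$$

is diagonal, with entries $0,z_1-z,\dots,z_{n-1}-z$. We have $-J^{-1}=\Pi-c\,aa^\top$ with $c=(\|a\|^2-1)^{-1}-\|a\|^{-2}>0$. Hence

$$W(z)=G+c\,ww^\top,\qquad w=A_\tau^\top a,\qquad \langle w,v\rangle=-\omega(\|a\|^2-1)\langle a,u\rangle\ne0 .$$

The decomposition $\mathbb R^n=\mathbb Rv\oplus w^\perp$ is orthogonal for both $G$ and $W(z)$. The two forms agree on $w^\perp$. At $v$, the first vanishes and the second is positive. The conclusion follows. □

**Lemma 4.3.** *Consider a simple inner solution at level $\tau_1$ with $\omega\ge\tau_1$. Suppose that its type is $(+,j)$ with $j\ge1$, or $(-,j)$ with $j\le d-2$. Then $\Delta_0$ has an idle root $\tau^*>\tau_1$ such that simple inner solutions of that type exist at all levels in $[\tau_1,\tau^*[$.*

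*Proof.* A simple eigenvalue and its eigenvector vary smoothly. So the solution extends, as a simple inner solution, to a maximal interval $[\tau_1,\tau^*[$. Its type is constant, because the spectrum stays real.

By (10), $[u,u]=[v,v]$, and we normalize this number to be $1$. Then $\omega=-\langle u,A_\tau v\rangle$, and differentiation gives

$$\omega'(\tau)=\langle a,u\rangle\langle b,v\rangle=(1+\|u\|^2)^{1/2}(1+\|v\|^2)^{1/2}>1 .$$

Thus $\omega-\tau$ is nonnegative and strictly increasing.

The function $\omega$ is bounded above. This is obvious for negative type. For positive type, Lemma 4.2 gives $n_+(W(\omega^2))\ge2$, whereas $n_+(W(z))=n_+(K)=1$ for large $z$. Consequently, $\tau^*$ is finite and $\omega$ tends to a limit $\omega^*>\tau^*$.

Along a subsequence, $u/\|u\|\to\bar u\in P$ and $v/\|v\|\to\bar v\in Q$. These limits satisfy (3) at $\tau^*$ with multipliers $\bar\lambda,\bar\mu$ such that $\bar\lambda\bar\mu=(\omega^*)^2$. If $\omega^*\neq0$, both multipliers have the sign of $\omega^*$.

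We claim that $(\omega^*)^2$ is a multiple eigenvalue of $M_{\tau^*}$ and of $N_{\tau^*}$. If it were nonzero and simple, then $\bar u,\bar v$ would be interior by (F2), and the solution would extend beyond $\tau^*$. If $\omega^*=0$, then the type is negative and $j\le d-2$. In that case, for $\tau<\tau^*$, both matrices have a further eigenvalue in $[0,\omega^2[$, which also tends to zero. This proves the claim. The two generalized eigenspaces contain $\bar u$ and $\bar v$, so they are indefinite. By Lemma 2.1, $\tau^*$ is a critical value on $\mathcal E\times\mathcal F$.

Let $(u',v')$ be any critical point with value $\tau^*$ and multipliers $\lambda,\mu$. By (F1) and (F2), $\lambda\mu=(\omega^*)^2$. If $\omega^*\ne0$, then $\lambda$ and $\mu$ have the sign of $\omega^*$. For $v'=\bar v$, this follows from $\lambda u'=\bar\lambda\bar u$. For $v'\neq\bar v$, it follows from $\bar\lambda[u',\bar u]=\mu[v',\bar v]$ and $[v',\bar v]>0$. In all cases,

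$$\max\{\lambda,\mu\}\ge\omega^*>\tau^* .$$

So (7) fails, and $\tau^*$ is idle. □

### 4.2. The compensation inequality

**Theorem 4.4.** *For every $A\in\mathbb M_{m,n}$, we have $\operatorname{card}[\Sigma_3]\le\ell_0+\ell_1+\ell_2+2$.*

*Proof.* By Lemma 4.1, it suffices to assign an idle root, injectively, to each $\sigma\in\Sigma_3$ with $|\sigma|=\alpha_k$ and $1<k<d$. Such a $\sigma$ is nonzero. Let $\varepsilon\in\{-1,1\}$ be its sign and $(u_\sigma,v_\sigma)$ its singular pair. Define rational functions of $z$ by

$$\begin{aligned}
f(z)&=\langle a,(AA^\top-zI)^{-1}a\rangle^{-1},& u(z)&=f(z)(AA^\top-zI)^{-1}a,\\
g(z)&=\langle b,(A^\top A-zI)^{-1}b\rangle^{-1},& v(z)&=g(z)(A^\top A-zI)^{-1}b.
\end{aligned} \tag{11}$$

They satisfy $\langle a,u(z)\rangle=\langle b,v(z)\rangle=1$, $f'=-\|u\|^2$ and $g'=-\|v\|^2$. At $z=\sigma^2$, we have $f=g=0$, $u=u_\sigma/\langle a,u_\sigma\rangle$ and $v=v_\sigma/\langle b,v_\sigma\rangle$. Both vectors have norm less than $1$.

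Move $z$ from $\sigma^2$ in the direction $\varepsilon$. Stop at the first point $z^*$ at which either $\max\{\|u(z)\|,\|v(z)\|\}=1$ or $z=\alpha_{k-\varepsilon}^2$. Let $Z\subset\,]0,\infty[$ be the interval traversed, with $\sigma^2$ included and $z^*$ excluded. The functions (11) are continuous on the closure of $Z$, and

$$\varepsilon f(z)<0,\quad\varepsilon g(z)<0\qquad\text{for } z\in\operatorname{cl}Z,\ z\neq\sigma^2. \tag{12}$$

Put $h(z)=\langle a,Av(z)\rangle$ and $\tilde h(z)=\langle b,A^\top u(z)\rangle$. The identity $(AA^\top-zI)A=A(A^\top A-zI)$ gives $fh=g\tilde h$. At $\sigma^2$, both $h$ and $\tilde h$ have sign $\varepsilon$, and their product is $\sigma^2$. In particular, they have the same zeros in $Z$.

*Case 1: $h$ has no zero in $Z$.* Then $\varepsilon h(z^*)\ge0$ and $\varepsilon\tilde h(z^*)\ge0$. Suppose that $\|v(z^*)\|=1$ or $z^*=\alpha^2_{k-\varepsilon}$. The remaining possibility, $\|u(z^*)\|=1$, is symmetric and yields a root of $\Delta_2$.

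Choose a unit vector $v^*\in v(z^*)+\operatorname{Ker}(A^\top A-z^*I)$. Since $g(z^*)\ne0$, the vector $b$ lies in the range of $A^\top A-z^*I$. Hence $\langle b,v^*\rangle=1$, and $v^*$ satisfies (8) with

$$\nu=g(z^*),\qquad\rho=z^*+\nu=\|Av^*\|^2 .$$

As $\nu\ne0$, equation (8) excludes $Av^*=0$. So $(Av^*/\sqrt\rho,\,v^*)$ is a critical point on $\mathbb S_m\times\mathcal F$, and $\Delta_1(\rho)=0$.

This root is idle. Suppose that $(u',v',\sigma')$ is a triplet as in the definition of $\Sigma_1$, with $(\sigma')^2=\rho$. By Lemma 3.1, $\sigma't=\nu$, so $\varepsilon\sigma'<0$. Also $(A^\top A-z^*I)v'=g(z^*)b$, which implies

$$f(z^*)\langle a,Av'\rangle=\langle u(z^*),A(A^\top A-z^*I)v'\rangle=g(z^*)\tilde h(z^*).$$

By (12), $\varepsilon\langle a,Av'\rangle\ge0$. But $\langle a,Av'\rangle=\sigma'\langle a,u'\rangle$ has sign $-\varepsilon$, a contradiction.

The root $\rho$ determines $\sigma$. It determines $\nu$ by Lemma 3.1, and hence $z^*=\rho-\nu$ and $\varepsilon=-\operatorname{sign}\nu$. Then $\sigma^2$ is the first eigenvalue of $A^\top A$ met after leaving $z^*$ in the direction $-\varepsilon$.

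*Case 2: $h(z_0)=0$ for some $z_0\in Z$.* Transposing the problem does not affect $\Sigma_0$, the critical values on $\mathcal E\times\mathcal F$, or the types of inner solutions. So we may assume that $h(\sigma^2)/\sigma\ge1$. On $Z$,

$$z+g(z)=\|Av(z)\|^2+z(1-\|v(z)\|^2)>0 .$$

Set $\tau(z)=\varepsilon\sqrt{z+g(z)}$. The ratio $h/\tau$ is at least $1$ at $\sigma^2$ and vanishes at $z_0$. So it equals $1$ at some $z_1\in Z$ with $\varepsilon(z_0-z_1)>0$. Put

$$\tau_1=\tau(z_1),\qquad\omega=\varepsilon\sqrt{z_1},\qquad v_1=v(z_1),\qquad u_1=Av_1/\omega .$$

Then $\langle a,u_1\rangle=\tau_1/\omega>0$, and

$$\begin{aligned}
A_{\tau_1}v_1&=\omega u_1-\tau_1a=-\omega Ju_1,\\
A_{\tau_1}^\top u_1&=\omega^{-1}\big(z_1v_1+g(z_1)b-\tau_1^2b\big)=-\omega Kv_1 .
\end{aligned}$$

It follows that $[u_1,u_1]=[v_1,v_1]>0$, so $(u_1,v_1,\omega)$ is an inner solution at level $\tau_1$. Moreover, $\omega\ge\tau_1$, because $\varepsilon g(z_1)\le0$.

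We now compute its type. For $z\in Z$, the decomposition $\mathbb R^m=\mathbb Ru(z)\oplus a^\perp$ is orthogonal for the form $AA^\top-zI$, whose value at $u(z)$ is $f(z)$. There are three possibilities:

- If $z=\sigma^2$, the form has a one-dimensional kernel, $n_+=k-1$, and $f=0$.
- If $z>\sigma^2$, it is nondegenerate, $n_+=k-1$, and $f<0$.
- If $z<\sigma^2$, it is nondegenerate, $n_+=k$, and $f>0$.

In each case, its restriction to $a^\perp$ is nondegenerate with $n_+=k-1$. Since $z>0$, the matrix $H(z)=A^\top\Pi A-zI$ is therefore invertible with $n_+=k-1$. The function

$$r(z)=1+z\langle b,H(z)^{-1}b\rangle$$

is nondecreasing on $Z$, because $z/(\gamma-z)$ has nonnegative derivative for $\gamma\ge0$.

As $h(z_0)=0$, we have $\Pi Av(z_0)=Av(z_0)$, and hence $H(z_0)v(z_0)=g(z_0)b$. Thus $r(z_0)=(z_0+g(z_0))/g(z_0)$ has sign $-\varepsilon$. By monotonicity, so does $r(z_1)$. Now

$$W(z_1)=H(z_1)+z_1bb^\top,\qquad\det W(z_1)=r(z_1)\det H(z_1).$$

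A positive rank-one update increases $n_+$ by at most one. So $W(z_1)$ is invertible, with $n_+=k$ if $\varepsilon=1$ and $n_+=k-1$ if $\varepsilon=-1$. By Lemma 4.2, our inner solution is simple, of type $(+,k-1)$ or $(-,k-2)$, respectively.

Lemma 4.3 supplies an idle root $\tau^*$ of $\Delta_0$. The type of the simple inner solutions at levels just below $\tau^*$ determines $\varepsilon$ and $k$. Hence $\tau^*$ determines $\sigma$, and the assignment is injective. □

## 5. The maximal number of singular values

### 5.1. Two revolution cones

**Theorem 5.1.** *Let $m,n\ge2$, and let $P\subset\mathbb R^m$ and $Q\subset\mathbb R^n$ be proper revolution cones. Then*

$$\mathfrak s(P,Q)=\begin{cases}8n-7&\text{if } m=n,\\ 8\min\{m,n\}-5&\text{if } m\ne n.\end{cases}$$

*The maximum is attained by a matrix whose singular values relative to $(P,Q)$ are all positive.*

*Proof.* Write $\Gamma=\Gamma(m,n)$, which is odd.

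*Upper bound.* By Theorem 4.4 and Proposition 3.2,

$$\operatorname{card}[\Sigma(A,P,Q)]\le\sum_{i=0}^3\operatorname{card}[\Sigma_i]\le 2+\sum_{i=0}^2\big(\operatorname{card}[\Sigma_i]+\ell_i\big)\le\Gamma+1. \tag{13}$$

Suppose that $A$ has $\Gamma+1$ singular values. Then $\Sigma_0,\Sigma_1,\Sigma_2$ are pairwise disjoint, and (9) is an equality for each $i$. Select one singular triplet for each singular value. We show that a small perturbation makes all of them regular.

*Step 1: no two classical triplets have opposite nonzero values.* Suppose that $(u,v,\sigma)$ and $(u',v',-\sigma)$ are such triplets. As $y$ runs through the segment from $v$ to $v'$, it stays in $Q\setminus\{0\}$. The vector $Ay/\sigma$ has the same norm as $y$ and runs from $u$ to $-u'$, so it meets $\partial P$. This gives $\sigma\in\Sigma_2$. Symmetrically, $\sigma\in\Sigma_1$, a contradiction.

It follows that $\Sigma_1$ cannot contain both $\sigma\ne0$ and $-\sigma$. Indeed, Lemma 3.1 would give $\sigma t=-\sigma t'$ for the two multipliers, so both triplets would be classical. The same holds for $\Sigma_2$. Equality in (9) now implies that all roots of $\Delta_0,\Delta_1,\Delta_2$ are simple.

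*Step 2: every nonclassical triplet gives a regular pair.* If $s,t>0$, this follows from Theorem 2.2(b). By symmetry, it remains to consider $s=0<t$. Then $\sigma\in\Sigma_1$, and $u$ is interior because $\sigma\notin\Sigma_0$. If $\sigma\ne0$, it is a simple root of $\Delta_1(\tau^2)$, and Theorem 2.2(b) applies again.

If $\sigma=0$, then $Av=0$ and the Hessian is $2\langle x,Ay\rangle+t\|y\|^2$ on $u^\perp\times\{v,b\}^\perp$. A vector $(x,y)$ in its kernel satisfies

$$Ay\in\mathbb Ru,\qquad A^\top x+ty\in\operatorname{span}\{v,b\}.$$

Pairing the second relation with $y$ gives $y=0$. Hence $A^\top x\in\operatorname{span}\{v,b\}\cap v^\perp=\mathbb RKv$. Recall that $A^\top u=tKv$. If $x\ne0$, then $\operatorname{Ker}A^\top$ contains a vector $w$ not parallel to $u$. The line $u+\mathbb Rw$ meets $\partial P\setminus\{0\}$, which gives $0\in\Sigma_0$. This is impossible, so the pair is regular.

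*Step 3: perturbation.* Replace $a,b$ by $(1+\delta)a,(1+\delta)b$, with $\delta>0$ small. The regular pairs persist, and the selected classical triplets $(u_i,v_i,\sigma_i)$ are interior to the enlarged cones.

By Step 1, the numbers $\sigma_i^2$ are distinct. So the $u_i$ are orthonormal, and so are the $v_i$. Add $\delta'\sum_iu_iv_i^\top$ to $A$, with $\delta'>0$ sufficiently small. Each $|\sigma_i+\delta'|$ is then a simple nonzero classical singular value, so each $(u_i,v_i)$ is regular.

We now have $\Gamma+1$ regular pairs. This number is even, so Lemma 3.3 gives a matrix with at least $\Gamma+2$ singular values relative to the enlarged cones. That contradicts (13), which holds for all proper revolution cones.

*Lower bound.* By transposition and rotation, assume that $m\le n$ and that the axes of $P$ and $Q$ are $e_m$ and $e_n$. Let $\theta$ be the half-aperture of $Q$. Define $A$ by

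$$\langle u,Av\rangle=u_mv_n+\sum_{i=1}^{m-1}\beta_iu_iv_i+\gamma\,u_mv_m ,$$

where $\beta_1>\dots>\beta_{m-1}>0$ are small, and $\gamma=0$ for the moment.

The function $u_mv_n$ is positive on the feasible set and has positive inward normal derivatives along the boundary of each cap. For small parameters, every critical point on a stratum is therefore a singular pair, with positive value and positive boundary multipliers. The nondegenerate ones include the following.

- If both vectors are interior, there is the pair $(e_m,e_n)$.
- On $\mathcal E\times\mathcal F$, the function is a constant plus $\sum_i\beta_iu_iv_i$. It has $4(m-1)$ nondegenerate critical points.
- If only $v$ is a boundary vector, then $u=Av/\|Av\|$, which is close to $e_m$. Eliminating $u$ leaves the function $\|Av\|^2=\cos^2\theta+\sum_i\beta_i^2v_i^2$ on $\mathcal F$. It has $2(m-1)$ nondegenerate critical points $\cos\theta\,e_n\pm\sin\theta\,e_i$, $i<m$.
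- If only $u$ is a boundary vector, there are likewise $2(m-1)$ nondegenerate critical points.

This gives $8m-7$ regular pairs. If $m<n$, take $\gamma>0$ so small that all of them persist. On $\mathcal F$, we now have

$$\|Av\|^2=(\cos\theta+\gamma v_m)^2+\sum_{i<m}\beta_i^2v_i^2 .$$

The points $\cos\theta\,e_n\pm\sin\theta\,e_m$ are two further critical points. Their Hessians have eigenvalues among $2(\beta_i^2-\eta)$ and $-2\eta$, where $\eta=\gamma(\cos\theta+\gamma v_m)/v_m$ is small and nonzero. So they are nondegenerate.

In both cases there are at least $\Gamma$ regular pairs, and Lemma 3.3 completes the proof. □

The next corollary is the Lorentz counterpart of [9, Theorem 3.5]. Its last assertion follows from [9, Corollary 2.9].

**Corollary 5.2.** *For $m,n\ge2$, the largest possible number of Lorentz singular values of an $m\times n$ matrix is $\Gamma(m,n)$. It is attained by a matrix $A$ with $A(\mathbb L_n)\subseteq\mathbb L_m$.*

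### 5.2. A linear subspace and a revolution cone

The same tools turn the finiteness statement [9, Proposition 2.12] into an exact formula. There is no compensation in this setting, because the sign of $u$ is free.

**Proposition 5.3.** *Let $P$ be a linear subspace of dimension $p\ge1$, and let $Q\subset\mathbb R^n$, $n\ge2$, be a proper revolution cone with half-aperture $\theta$. Then*

$$\mathfrak s(P,Q)=2\min\{p,n-1\}+2\kappa,\qquad\kappa=\min\{p,\,n,\,\lceil\tan^2\theta\rceil\}.$$

*Proof.* Using an orthonormal basis of $P$, we may take $P=\mathbb R^p$. The construction of $\Delta_1$ still applies, and $\deg\Delta_1\le2\min\{p,n-1\}$. Note that $\lceil\tan^2\theta\rceil$ is the largest integer smaller than $\|b\|^2$.

*Upper bound.* Let $i$ be the number of moduli $|\sigma|$ coming from classical triplets with $v$ interior. Let $j$ be the number of other moduli coming from classical triplets. Apart from the first $i$, every modulus of a singular value has its square among the roots of $\Delta_1$. By Lemma 3.1, a modulus that comes from no classical triplet occurs with one sign only. Hence

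$$\operatorname{card}[\Sigma(A,P,Q)]\le\deg\Delta_1+2i+j .$$

Orthogonality gives $i+j\le\min\{p,n\}$. Bessel's inequality gives $i+j\le\|b\|^2$, strictly if $i\ge1$. So either $i+j\le\kappa$, or $i=0$ and $j\le\kappa+1$. In both cases, $2i+j\le2\kappa$.

*Lower bound.* We may assume $n\le p+1$, by working in a subspace containing $b$ and extending $A$ by zero. Take $A^\top A=\operatorname{Diag}(\alpha_1^2,\dots,\alpha_n^2)$ with strictly decreasing entries, all positive except the last one when $n=p+1$. Position the axis so that $b_i>1$ for $i\le\kappa$ and the remaining $b_i$ are positive and small. Then $\pm\alpha_1,\dots,\pm\alpha_\kappa$ are singular values.

Define $g$ and $v$ by (11), so that $v(\alpha_i^2)=e_i/b_i$. Put $z_i=\alpha_i^2$ for $i\le\kappa$, and fix $z_i$ slightly below $\alpha_i^2$ for $i>\kappa$. For $i>\kappa$, the vector $v(z_i)$ tends to a positive combination of $e_1,\dots,e_\kappa$ as the small coordinates of $b$ tend to zero. So we can arrange that $\|v(z_i)\|<1$ for all $i$.

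On each interval $]z_{i+1},z_i[$, the norm of $v$ exceeds $1$ somewhere: near a pole if $i<\kappa$, and at $\alpha_{i+1}^2$ if $i\ge\kappa$. Thus $\|v(z)\|=1$ at $2(n-1)$ distinct points. Each of them solves (8) with $\nu=g(z)$ and $\rho=z+\nu=\|Av(z)\|^2$. Here $\rho>0$, because $\operatorname{Ker}A$ misses $\mathcal F$. The square root $\sigma$ of $\rho$ with $\sigma\nu\ge0$ is then a singular value.

These numbers $\rho$ are distinct by Lemma 3.1. None equals $\alpha_i^2$ with $i\le\kappa$. Otherwise, pairing (8) with the interior vector $e_i$ would give $\nu=0$, and $v(z)\in\mathcal F$ would be parallel to $e_i$. We have found $2(n-1)+2\kappa$ singular values. □
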